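# Replicable Prediction on Chosen Test Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is pointwise replicable (Hopkins, Impagliazzo and Ye, 2025) if two runs on independent samples, with a shared seed, usually agree at any test point fixed in advance. At constant parameters this costs $\Theta(d)$ samples for a class of VC dimension $d$. But whoever audits a study picks the test point after reading what was published. We ask: what can be published before pointwise replicability breaks?

We give an answer for every combination of the two datasets, the two trained models and the seed.

1. **Data or a model.** Every VC class stays learnable when both datasets and one model are public. The worst-case sample complexity, however, jumps to $2^{\Theta(d)}$ as soon as one dataset or one model is public.
2. **The seed.** With a public seed, pointwise replicability is as hard as full replicability. The reduction loses only a constant factor in samples at constant parameters.

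The exponential lower bound holds for improper learners on realizable binary data. It uses a class built from finite groups without short coset cycles.

## 1 Introduction

Suppose two laboratories draw independent samples $S,S'\sim\mathcal D^m$, agree on a random seed $r$, and compute
$$h=\mathcal A(S;r),\qquad h'=\mathcal A(S';r).$$
The learner $\mathcal A$ is *$\rho$-replicable* if $\Pr[h\ne h']\le\rho$ for every $\mathcal D$ [ILPS22]. Only classes of finite Littlestone dimension can be learned this way, which excludes even thresholds [ALMM19, BGH+23]. Hopkins, Impagliazzo and Ye [HIY25] therefore proposed *pointwise replicability*, which asks only that $\Pr[h(x)\ne h'(x)]\le\rho$ for each fixed $x$. They achieve it for every VC class, with sample complexity linear in the VC dimension.

That guarantee needs $x$ to be independent of the experiment. Yet laboratories are encouraged to release their data, models and seeds, and interesting test cases are often found by inspecting them. We study test points chosen with such information.

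**Definition 1.1 (Pointwise replicability given a view).** A *view* is a subset $V\subseteq\{S,S',h,h',r\}$. A learner is *$\rho$-pointwise replicable given $V$* if
$$\forall\mathcal D:\qquad \mathbb E\Big[\sup_{x}\ \Pr\big[h(x)\ne h'(x)\mid V\big]\Big]\le\rho .$$

Equivalently, an auditor who knows $\mathcal A$ and $\mathcal D$, sees $V$, and names one point finds a disagreement with probability at most $\rho$. Enlarging $V$ strengthens the requirement. The empty view gives pointwise replicability, and $\{h,h'\}$ gives full replicability. To our knowledge, the views in between have not been studied.

### 1.1 Our Contributions

Let $d$ and $d^*$ be the VC dimension and dual VC dimension of the class. The 32 views fall into three groups.

| The auditor sees | Learnable classes | Samples at small constant parameters |
|---|---|---|
| Nothing | Finite VC dimension | $\Theta(d)$ [HIY25] |
| Something, but not the seed and not both models | Finite VC dimension | $2^{\Theta(d)}$ in the worst case |
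| The seed, or both models | Finite Littlestone dimension | As for full replicability |

**Public data and models.** We first show that a secret seed is enough to keep every VC class learnable.

**Theorem 1.2 (Informal Theorem 3.1).** Every VC class has an agnostic learner that is pointwise replicable given $\{S,S',h\}$ and uses $O(d(d^*+1))=O(d\,2^d)$ samples.

Our main result is that the exponential cost cannot be avoided.

**Theorem 1.3 (Informal Theorem 3.2).** Some classes of VC dimension at most $d$ require $\Omega(2^{d/2})$ samples given $\{S\}$, and $\Omega(2^{d/8})$ samples given $\{h\}$.

Furthermore, let $C\log d\le d^*\le 2^{d/2}/C$ for a large constant $C$. Then some class with dimensions at most $d$ and $d^*$ requires $\Omega(d\,d^*/\log d^*)$ samples given $\{S\}$.

So when a dataset is public, Theorem 1.2 is tight in both dimensions throughout this range, up to one logarithm.

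**Public seeds.** Once the seed is known, the relaxation gives no advantage.

**Theorem 1.4 (Informal Theorem 4.1).** A learner with $m$ samples that is $\rho$-pointwise replicable given $\{r\}$ yields an $O(\rho)$-replicable learner with $O(m\log^2(1/\rho))$ samples. Its expected excess error grows by $O(\rho)$.

The middle column of the last row then follows from the known equivalence of replicable learnability and finite Littlestone dimension [ALMM19, BLM20, GKM21, BGH+23, KKMV23].

### 1.2 Technical Overview

**The upper bound.** As in [HIY25], we average independently trained hypotheses and round the average with shared randomness. With about $d^*$ hypotheses, the two averages are close at all points simultaneously. Keeping the averages away from $0$ and $1$ prevents a published model from revealing much about the rounding.

**The lower bound.** The domain is a graph in which each vertex casts a vote in $\{-3,-1,1,3\}$ on the label of each neighbor. A hard distribution lives on a clique of size $n$ whose members vote unanimously, so one example suffices for ordinary learning.

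Two small disjoint samples from this clique have a common neighbor on which one votes $a$ and the other votes $a+2$. By a symmetry of the graph, neither sample can tell that the vote is split. Replicability then forces similar predictions on unanimous votes $a$ and $a+2$. Three such steps lead from $-3$ to $3$, contradicting accuracy.

The difficulty is to realize these distributions by total functions of VC dimension $O(\log n)$. We make the graph locally chordal, and let each hypothesis spread outward from a source vertex. Beyond a separating clique, a hypothesis depends on just one vertex of that clique. A balanced separator then bounds the dimension.

**The seed reduction.** For most seeds, a distribution determines a clear majority label at every point. Distributions with different majority hypotheses must be $\Omega(1/\sqrt m)$ apart in Hellinger distance. We give the examples random weights and show that the weighted empirical distribution obeys a concentration inequality at this scale. One majority hypothesis therefore dominates.

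### 1.3 Conclusion and Open Questions

Releasing data or a model preserves learnability but can be exponentially expensive. Releasing the seed brings back all the obstacles to full replicability.

Several questions remain. For public data, the constant in the exponent lies between $1/2$ and $1$. We have not optimized the dependence on accuracy in Theorem 3.1. Finally, our hard domains are enormous and our auditor is computationally unbounded. It would be interesting to know whether an exponential gap occurs for a familiar class, or against efficient auditors.

### 1.4 Further Related Work

**Replicable and private prediction.** Zhang [Zha26] studies the optimal sample complexity of pointwise replicability, and Cohen, Kleinberg and Reingold [CKR26] apply the notion to algorithmic monoculture. Its privacy counterpart is private prediction [DF18]. In the everlasting version [NNSY23], queries may depend on earlier answers. Our auditor instead sees whole datasets, models or seeds.

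**Dual VC dimension.** Approximating a mixture of hypotheses everywhere by $O(d^*)$ draws is the key step in the compression scheme of Moran and Yehudayoff [MY16], and we borrow it. Theorem 1.3 shows that the resulting exponential cost is inherent in our problem. It is not a lower bound for compression.

**Graph constructions.** Moran, Shlimovich and Yan [MSY26] use distributions on cliques, where disjoint samples force opposite labels at a common vertex, to prove privacy lower bounds for partial classes. Our hard distributions follow this idea. In their random graphs, however, every total completion has VC dimension at least proportional to the clique size. We need it to be logarithmic, and we obtain this from Otto's acyclic groups [Ott12, Ott18].

Stemmer and Tsfadia [ST26] prove strong privacy lower bounds at VC dimension two. These cannot transfer to our setting, where such classes need only constantly many samples. Our attack on a published model is in the spirit of fingerprinting attacks [HU14].

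**Concentration.** Our random reweighting was suggested by the Poincaré inequality for Dirichlet processes [Sta00]. The passage from such an inequality to exponential concentration is due to Gromov and Milman [GM83]. We prove the version we need.

## 2 Preliminaries

**Statistical learning.** The domain $\mathcal X$ is countable and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Write $\mathrm{err}_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$ and $\mathrm{OPT}(\mathcal D)=\inf_{g\in\mathcal H}\mathrm{err}_{\mathcal D}(g)$. Learners may be improper and use $m\ge1$ samples.

An *$(\alpha,\beta)$-learner* has error at most $\mathrm{OPT}+\alpha$ with probability at least $1-\beta$, for every $\mathcal D$. A learner has *expected excess error $\alpha$* if its expected error is at most $\mathrm{OPT}+\alpha$ for every $\mathcal D$.

The dual VC dimension $d^*$ is the VC dimension of the sets $\{g\in\mathcal H:g(x)=1\}$, $x\in\mathcal X$. It satisfies $d^*<2^{d+1}$ [Ass83].

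**Theorem 2.1 (Uniform convergence, e.g. [Tal94]).** For a family of sets of VC dimension $d$ and $T$ i.i.d. draws, the expected largest gap between empirical and true probability is $O(\sqrt{(d+1)/T})$.

**Chordal graphs.** A graph is *chordal* if it has no induced cycle of length at least four.

**Theorem 2.2 ([GRE84]).** Let $Y$ be a set of vertices of a finite chordal graph. There is a clique $Q$ whose removal leaves components containing at most $|Y|/2$ vertices of $Y$ each.

Starting from these components, merge the two lightest parts for as long as there are at least four. This splits the complement of $Q$ into parts $K_1,K_2,K_3$, possibly empty, with no edges between them and with $|K_t\cap Y|\le|Y|/2$.

**Acyclic groups.** Let $G$ be generated by a finite set $E$ of distinct nontrivial involutions. For $F\subseteq E$, let $G[F]$ be the subgroup generated by $F$. A *coset cycle* of length $\ell\ge2$ is a sequence $(g_t,F_t)_{t\in\mathbb Z_\ell}$ such that, for every $t$,
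$$g_{t+1}\in g_tG[F_t]\qquad\text{and}\qquad g_tG[F_{t-1}\cap F_t]\ \cap\ g_{t+1}G[F_t\cap F_{t+1}]=\emptyset .$$

**Theorem 2.3 (Otto [Ott12]; see [Ott18, Section 5]).** For every finite group $G_0$ generated by $E$ as above and every $N$, there is a finite group $G$, also generated by $E$ as above, with no coset cycle of length at most $N$. Moreover, the identity map on $E$ extends to a homomorphism $G\to G_0$.

## 3 Public Data and Models

**Theorem 3.1 (Formal Theorem 1.2).** Let $\alpha,\beta,\rho\in(0,1/2)$. Every class of VC dimension $d\ge1$ has an $(\alpha,\beta)$-learner that is $\rho$-pointwise replicable given $\{S,S',h\}$, with sample complexity
$$O\!\left(\frac{d(d^*+1)}{\alpha^6\rho^2}+\frac{d\log(1/\beta)}{\alpha^4}\right).$$

*Proof.* For a large constant $C$, put
$$T=\Big\lceil C\Big(\frac{d^*+1}{\alpha^{4}\rho^{2}}+\frac{\log(1/\beta)}{\alpha^{2}}\Big)\Big\rceil .$$
The seed is an i.i.d. sequence of pairs $(\omega_i,u_i)$. Here $\omega_i\in[0,1]^{\mathcal X}$ has independent uniform coordinates, and $u_i$ is independently uniform in $[\alpha,2\alpha]$.

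> **Algorithm 1.**
> 1. Run a deterministic empirical risk minimizer on $T$ independent blocks of size $O(d/\alpha^2)$. This gives $h_1,\dots,h_T\in\mathcal H$, each of expected error at most $\mathrm{OPT}+\alpha$.
> 2. Let $p(x)=\alpha+(1-2\alpha)\,|\{t:h_t(x)=1\}|/T$. Let $g_\omega(x)=1$ if $\omega(x)<p(x)$, and $g_\omega(x)=-1$ otherwise.
> 3. Let $e(\omega)$ be the empirical error of $g_\omega$ on $T$ further examples, and let $\bar e=\mathbb E_\omega e(\omega)$.
> 4. Output $g_{\omega_\kappa}$ for the first index $\kappa$ with $e(\omega_\kappa)\le\bar e+u_\kappa$.

By Markov's inequality, each pair is accepted with probability at least $\alpha/(\bar e+\alpha)\ge\alpha/2$. So given $S$, the law of $\omega_\kappa$ has density at most $2/\alpha$ relative to that of a fresh $\omega$.

**Accuracy.** Let $\mu=\mathbb E_\omega\mathrm{err}_{\mathcal D}(g_\omega)$, so that $\mu\le\alpha+\frac1T\sum_t\mathrm{err}_{\mathcal D}(h_t)$. By Hoeffding's inequality, each of
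$$\mu\le\mathrm{OPT}+3\alpha,\qquad \bar e\le\mu+\alpha,\qquad \mathrm{err}_{\mathcal D}(g_\omega)\le e(\omega)+\alpha\quad(\omega\text{ fresh})$$
fails with probability at most $e^{-2\alpha^2T}$. The output therefore has error at most $\mathrm{OPT}+7\alpha$, except with probability $(2+2/\alpha)e^{-2\alpha^2T}\le\beta$.

**Replicability.** Use primes for the second run, and put $\Delta=\|p-p'\|_\infty$ and $\Lambda=\mathbb E_\omega|e(\omega)-e'(\omega)|$. The $h_t$ are i.i.d. elements of $\mathcal H$, so Theorem 2.1 for the dual class gives $\mathbb E\Delta=O(\sqrt{(d^*+1)/T})$. Comparing each empirical error with the true error gives $\mathbb E\Lambda\le\mathbb E\Delta+1/\sqrt T$.

Given $S$ and $S'$, a pair $(\omega,u)$ is accepted by exactly one run with probability at most $2\Lambda/\alpha$. Looking at the first pair accepted by either run, we get $\Pr[\kappa\ne\kappa'\mid S,S']\le4\Lambda/\alpha^2$.

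If $h(x)\ne h'(x)$, then either $\kappa\ne\kappa'$ or $\omega_\kappa(x)$ lies between $p(x)$ and $p'(x)$. The first event does not involve $x$. For the second, condition on $S$, $S'$ and all pairs $(g_{\omega_i},u_i)$. This fixes $\kappa$ and $h$. It leaves $\omega_\kappa(x)$ uniform on $[0,p(x))$ or on $[p(x),1]$, and both intervals have length at least $\alpha$. Hence
$$\mathbb E\sup_x\Pr[h(x)\ne h'(x)\mid S,S',h]\le\mathbb E\big[4\Lambda/\alpha^2+\Delta/\alpha\big]\le\rho .$$
Replacing $\alpha$ by $\alpha/7$ completes the proof. ∎

The rest of this section proves the lower bounds.

**Theorem 3.2 (Formal Theorem 1.3).** For all $n,k\ge1$ there is a class $\mathcal H_{n,k}$ on a finite domain with
$$d\le k\,(2\log_2(n+2)+18),\qquad d^*=O(n+\log k),$$
and the following property. Let $\mathcal A$ use $m$ samples and have expected error at most $0.1$ on every realizable distribution.

1. If $\mathcal A$ is $0.1$-pointwise replicable given $\{S\}$, then $m>kn/3$.
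2. If $k=1$ and $\mathcal A$ is $0.1$-pointwise replicable given $\{h\}$, then $m>(n/10^9)^{1/4}$.

Both parts use replicability only on realizable distributions.

For the first part of Theorem 1.3, take $k=1$ and $n=\lfloor2^{d/2-9}\rfloor-2$. For the second, take $n$ to be a small constant multiple of $d^*$ and $k=\lfloor d/(2\log_2(n+2)+18)\rfloor$.

### 3.1 The Hard Class

Put $L=n+1$. A *type* is an array $\theta=(\theta_{ij})_{i\ne j\in[L]}$ with entries in $\{-3,-1,1,3\}$ that satisfies two conditions:

- Any two entries in the same column differ by at most $2$.
- All columns but at most one are *pure*, meaning constantly $3$ or constantly $-3$.

We read $\theta_{ij}$ as the vote of $i$ on $j$. Let $\Theta$ be the set of types. For $U\subseteq[L]$, let $\theta|_U$ consist of the entries with both indices in $U$.

**Lemma 3.3.** For every $N\ge4$ there is a finite $L$-partite graph $\Gamma$, with a vote $R(u,x)$ for each ordered pair of adjacent vertices, that has the following properties. Call the parts *levels*. Call a clique $z=(z_1,\dots,z_L)$, with $z_i$ in level $i$, a *facet of type $\theta$* if $R(z_i,z_j)=\theta_{ij}$ for all $i\ne j$.

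1. $\Gamma$ has no induced cycle of length between $4$ and $N$.
2. Every clique lies in a facet of some type in $\Theta$.
3. For each $\theta\in\Theta$ there is a distribution $\pi_\theta$ on facets of type $\theta$, such that for every $U$ the law of $(z_i)_{i\in U}$ under $\pi_\theta$ depends only on $\theta|_U$.

*Proof.* Let $E$ be the set of pairs $e=(\{\theta,\theta'\},U)$ with $\theta\ne\theta'$ and $\theta|_U=\theta'|_U$. Identify $e$ with the element of $\mathrm{Sym}(\Theta)\times\mathbb Z_2^E$ formed by the transposition $(\theta\ \theta')$ and the $e$-th unit vector. These are distinct nontrivial involutions. Apply Theorem 2.3 to the group they generate.

The resulting group $G$ acts on $\Theta$ from the right. The action is transitive, since $U=\emptyset$ is allowed. Fix $\theta_0\in\Theta$ and write $\theta(g)=\theta_0\cdot g$.

Since there are no coset cycles of length two,
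$$G[F]\cap G[F']=G[F\cap F'].\tag{1}$$
Indeed, an element $g$ of the left side that is not in the right side would give the cycle $(1,F),(g,F')$.

Next let $(C_t)_{t\in\mathbb Z_\ell}$, with $3\le\ell\le N$, be left cosets of subgroups $G[F_t]$ such that consecutive ones intersect. Choose $g_t\in C_{t-1}\cap C_t$. The sequence $(g_t,F_t)$ is not a coset cycle, so
$$C_{t-1}\cap C_t\cap C_{t+1}\ne\emptyset\quad\text{for some }t.\tag{2}$$

Let $E_i$ be the set of generators whose set $U$ contains $i$. The vertices of level $i$ are the pairs $z_i(g)=(i,gG[E_i])$ for $g\in G$. For every $g$ and $i\ne j$, join $z_i(g)$ to $z_j(g)$ and set $R(z_i(g),z_j(g))=\theta(g)_{ij}$.

This is well defined. By (1), the two endpoints determine $g$ up to right multiplication by $G[E_i\cap E_j]$, and generators in $E_i\cap E_j$ preserve the $(i,j)$ entry. Thus $z(g)$ is a facet of type $\theta(g)$. Two distinct vertices are adjacent exactly when their cosets intersect.

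Property 1 is now immediate from (2).

For property 2, we show that finitely many pairwise intersecting cosets of subgroups $G[F]$ have a common element. Replace two of them by their intersection. It is again such a coset by (1), and it meets each of the others by (2) with $\ell=3$. Induction finishes the argument.

For property 3, let $\pi_\theta$ be the law of $z(g)$ for $g$ uniform subject to $\theta(g)=\theta$. If $e=(\{\theta,\theta'\},U)\in E$, then $g\mapsto ge$ is a bijection from $\{g:\theta(g)=\theta\}$ to $\{g:\theta(g)=\theta'\}$. It preserves $z_i(g)$ for every $i\in U$. ∎

**The hypotheses.** Take $N$ sufficiently large in terms of $L$, as specified in the next proof. Order the vertices of $\Gamma$ by level, breaking ties arbitrarily.

For a *source* vertex $v$, let $P_v$ be the set of vertices reachable from $v$ by descending paths, including $v$ itself. For $x\in P_v\setminus\{v\}$, its *parent* $\mathrm{par}_v(x)$ is its highest neighbor in $P_v$. The parent lies in a higher level than $x$. Define
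$$h_v(x)=\begin{cases}\operatorname{sign}R(\mathrm{par}_v(x),x)&x\in P_v\setminus\{v\},\\-1&\text{otherwise,}\end{cases}$$
and let $\mathcal H_n$ be the class of all $h_v$.

**Proposition 3.4.** $\mathcal H_n$ has VC dimension at most $2\log_2(L+1)+18$ and dual VC dimension at most $2L+4$.

*Proof.* **Step 1: Passing to a chordal graph.** A violation of either bound is witnessed by at most $M$ points and $M$ sources, where $M$ depends only on $L$. Close this set of vertices under the maps $\mathrm{par}_v$ for these sources $v$. Each application raises the level, so the closure has at most $2M(1+M+\dots+M^{L-1})$ vertices. Choose $N$ at least this large.

The closure then induces a chordal graph. It contains the whole chain of parents leading to $v$ from each of its vertices in $P_v$. So for our sources, computing $P_v$, $\mathrm{par}_v$ and $h_v$ inside this subgraph gives the restrictions of the original objects. We work inside this chordal graph from now on.

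**Step 2: Crossing a clique.** Let $Q$ be a clique. Call the highest vertex of $P_v\cap Q$, if there is one, the *gate* of $v$. Let $K$ be a set disjoint from $Q$ whose vertices have all their neighbors in $K\cup Q$. We claim that *for $v\notin K$, the restriction of $h_v$ to $K$ depends only on the gate.*

Every descending path from $v$ to $K\cup Q$ meets $Q$. If there is no gate, $h_v$ is therefore $-1$ on $K$. If the gate is $w$, the path meets $Q$ at $w$ or at a lower neighbor of $w$. Since also $P_w\subseteq P_v$, we have
$$P_v\cap(K\cup Q)=P_w\cap(K\cup Q).$$
This set determines all parents and labels in $K$, proving the claim.

**Step 3: Labels on a clique.** Let $x,x'\in P_v\setminus\{v\}$ be adjacent, and suppose $p=\mathrm{par}_v(x)$ is no higher than $p'=\mathrm{par}_v(x')$. We claim that *$p$ is equal or adjacent to $x'$.*

This is clear if $p=p'$. Otherwise let $W$ be the set of vertices of $P_v$ higher than $p$. It is connected through $v$, and it contains $p'$ and a neighbor of $p$. By the choice of $p$, it contains neither $x$ nor any neighbor of $x$. Suppose $p$ and $x'$ are distinct and nonadjacent, and take a shortest path between them with interior in $W$. Together with $x$ it forms an induced cycle of length at least four, a contradiction.

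Now fix a facet containing a clique $Q$. If $x\in Q$ has a pure column in this facet, let $y_x$ be the sign of that column. Consider two such vertices $x,x'\in P_v\setminus\{v\}$, named as in the claim.

Either $p=x'$, or the triangle $\{p,x',x\}$ lies in some facet. In both cases $R(p,x)$ is within $2$ of $R(x',x)=3y_x$, so $h_v(x)=y_x$. Hence at most one pure vertex $x$ of $Q\cap(P_v\setminus\{v\})$ has $h_v(x)\ne y_x$.

Take any $s$ vertices of $Q$. Those in $P_v\setminus\{v\}$ form an initial segment of the order. The labeling is determined by this segment, the exceptional pure vertex if there is one, and the label of the impure vertex if there is one. That gives at most $2(s+1)^2$ labelings. So a shattered subset of a clique has at most $7$ vertices.

**Step 4: Counting.** Let $Y$ be a shattered set of size $\ell$, and take $Q,K_1,K_2,K_3$ from Theorem 2.2. By Step 2, the labeling of $Y$ by a source in $K_t\cup Q$ is determined by its labels on $Y\cap K_t$, its labels on $Y\cap Q$, and its gate. Since $|Q|\le L$,
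$$2^\ell\le3\cdot2^{\ell/2}\cdot2^7\cdot(L+1).$$
This gives the first bound.

Now let $\ell$ sources be shattered by the dual class, and apply Theorem 2.2 to the sources. For $x\in K_t$, sources outside $K_t$ with the same gate agree at $x$, and those with no gate give $-1$. So the points of $K_t$ produce at most $2^{\ell/2+L}$ patterns. The points of $Q$ produce at most $L$ more. Thus $2^\ell\le4\cdot2^{\ell/2+L}$, which gives the second bound. ∎

Finally, let $\mathcal H_{n,k}$ be the class on $k$ disjoint copies of $\Gamma$ that uses an arbitrary member of $\mathcal H_n$ on each copy. Its VC dimension is $k$ times that of $\mathcal H_n$. Its dual class is a union of $k$ families of VC dimension $O(n)$, so Sauer's lemma gives $d^*=O(n+\log k)$.

### 3.2 Lower Bounds

**The hard distributions.** Let $J=[k]\times[n]$ index the levels below $L$ in all copies. For $y\in\{\pm1\}^J$, give each copy the type in which column $i\in J$ is constantly $3y_i$ and column $L$ is constantly $3$. Draw one facet per copy independently from Lemma 3.3, and let $\pi^y$ be the law of the resulting points $z=(z_i)_{i\in J}$.

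The labeled points $(z_i,y_i)$ are realizable. In each copy, take the top vertex of the facet as the source. It is then the parent of every other vertex of the facet.

For $B\subseteq J$, let $\mathcal D_B$ be uniform on $\{(z_i,y_i):i\in B\}$. For a sequence $I$ of indices, let $S_I$ be the corresponding labeled sample. We also write $I$ for its set of entries. Put $p_S(x)=\Pr_r[\mathcal A(S;r)(x)=1]$.

We will alter one column. Given $y$, an index $j\in J$, a vote $a\in\{-3,-1,1\}$ and a set $W\subseteq J\setminus\{j\}$, define $\pi^y_{j,a,W}$ like $\pi^y$, with one change. Within its copy, column $j$ equals $a+2$ in the rows of $W$ and $a$ in all other rows. We also allow $a=3$ when $W=\emptyset$. Property 3 of Lemma 3.3 gives two facts.

- **(F1)** The law of $z_{-j}=(z_i)_{i\ne j}$ under $\pi^y_{j,a,W}$ is the same as under $\pi^y$.
- **(F2)** Let $j\notin I$. The law of $(S_I,z_j)$ under $\pi^y_{j,a,W}$ is the same as under $\pi^y_{j,a+2,\emptyset}$ if $I\subseteq W$, and the same as under $\pi^y_{j,a,\emptyset}$ if $I\cap W=\emptyset$.

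Fix $b$ with $m<b\le|J|$. Draw $y$ uniformly, then a uniform $b$-subset $B\subseteq J$, then a uniform $I\in B^m$, and then a uniform $j\in J\setminus I$. Define
$$q(a)=\mathbb E_{y,I,j}\ \mathbb E_{z\sim\pi^y_{j,a,\emptyset}}\ p_{S_I}(z_j).$$
This is the probability of predicting $+1$ at an unseen point whose votes all equal $a$.

**Lemma 3.5.** On some realizable distribution, the expected error of $\mathcal A$ is at least
$$\tfrac12\,(1-m/b)\,\big(1-q(3)+q(-3)\big).$$

*Proof.* Draw $z\sim\pi^y$ and run $\mathcal A$ on $S_I\sim\mathcal D_B^m$. Its error is at least $1-m/b$ times its error at a uniform index $j\in B\setminus I$. After averaging over $B$, this index is uniform in $J\setminus I$ given $I$. The error there is $1-q(3)$ when $y_j=1$ and $q(-3)$ when $y_j=-1$. ∎

It remains to show that $q$ grows slowly.

*Proof of Theorem 3.2(1).* Suppose $m\le kn/3$, and take $b=kn$, so that $B=J$.

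For a distribution $\mathcal D$, let $p_{\mathcal D}=\mathbb E_{S\sim\mathcal D^m}\,p_S$. We have $|p_S(x)-p_{\mathcal D}(x)|\le\Pr[h(x)\ne h'(x)\mid S]$, so $\mathbb E\|p_S-p_{\mathcal D}\|_\infty\le0.1$. Consequently, *every* coupling of two samples from a realizable $\mathcal D$ satisfies
$$\mathbb E\|p_S-p_{S'}\|_\infty\le0.2.\tag{3}$$

Draw $(I,j)$ as above. Obtain $I'$ by applying to the entries of $I$ a uniformly random injection into $J\setminus(I\cup\{j\})$. This is possible because $2m+1\le|J|$. By symmetry, $(I',j)$ has the same law as $(I,j)$. For $a\in\{-3,-1,1\}$,
$$\begin{aligned}
q(a+2)-q(a)&=\mathbb E_{y,I,I',j}\ \mathbb E_{z\sim\pi^y_{j,a,I'}}\big[p_{S_{I'}}(z_j)-p_{S_I}(z_j)\big]\\
&\le\mathbb E_{y,I,I',j}\ \mathbb E_{z\sim\pi^y_{j,a,I'}}\|p_{S_{I'}}-p_{S_I}\|_\infty\\
&=\mathbb E_{y,I,I'}\ \mathbb E_{z\sim\pi^y}\|p_{S_{I'}}-p_{S_I}\|_\infty\ \le\ 0.2 .
\end{aligned}$$
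The first line uses (F2). The last uses (F1) and then (3).

Summing over $a$ gives $q(3)-q(-3)\le0.6$. By Lemma 3.5, the expected error is at least $\frac12\cdot\frac23\cdot0.4>0.1$, a contradiction. ∎

An auditor who sees only $h$ does not know $I$. It will search for a small set of voters that sways $h$. The next lemma ensures that this search does not also sway $h'$, even though the runs share a seed.

**Lemma 3.6.** Let $f$ map the subsets of an $M$-element set to $[0,1]$, and let $W$ be a uniform subset. Let $B'$ be a uniform subset of size $s\le\sqrt M/2$. Then
$$\mathbb E_{B'}\max_{\tau\subseteq B'}\big|\,\mathbb E_W[f(W)\mid W\cap B'=\tau]-\mathbb E_Wf(W)\big|\le 2s/\sqrt M .$$

*Proof.* In terms of Fourier coefficients, the maximum is at most $\sum_{\emptyset\ne U\subseteq B'}|\hat f(U)|$. Cauchy–Schwarz and Parseval give $\sum_{|U|=t}|\hat f(U)|\le\binom Mt^{1/2}$. A fixed $t$-set lies in $B'$ with probability $\binom st/\binom Mt\le(s/M)^t$. So the expectation is at most
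$$\sum_{t=1}^s\binom st\binom Mt^{-1/2}\le\sum_{t\ge1}\big(s/\sqrt M\big)^t\le2s/\sqrt M .\qquad∎$$

*Proof of Theorem 3.2(2).* Here $J=[n]$. Suppose $n\ge10^9m^4$, take $b=100m^2$, and fix $a\in\{-3,-1,1\}$.

Draw $y$ and $j$ uniformly, then a uniform $b$-subset $B\subseteq J\setminus\{j\}$, and then $z_{-j}$ from its law under $\pi^y$. Draw $I,I'\in B^m$ independently, and let $h,h'$ be the two runs on $S_I,S_{I'}\sim\mathcal D_B^m$. By symmetry, both $(I,j)$ and $(I',j)$ have the law used to define $q$.

**The auditor.** Let $\nu_W$ be the conditional law of $z_j$ given $z_{-j}$ under $\pi^y_{j,a,W}$. It is defined by (F1). For $\tau\subseteq B$, let $\mu_\tau$ be the average of $\nu_W$ over all $W\subseteq J\setminus\{j\}$ with $W\cap B=\tau$. Write $\mu_\tau(g)$ and $\nu_W(g)$ for the probabilities that $g(x)=1$ under these laws.

On seeing $h$, the auditor picks a set $\tau=\tau(h)$ that maximizes $\mu_\tau(h)$ subject to $|\tau|\le m$. It then draws its test point from $\mu_\tau$. For fixed $(y,j,B,z_{-j})$ this strategy uses only $h$, so
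$$\mathbb E\big[\mu_{\tau(h)}(h)-\mu_{\tau(h)}(h')\big]\le0.1.\tag{4}$$

**The first run.** The set $I$ is one of the candidates for $\tau$. By (F1) and (F2),
$$\mathbb E\,\mu_{\tau(h)}(h)\ge\mathbb E\,\mu_I(h)=q(a+2).$$

**The second run.** Given $(y,j,B,z_{-j})$, the sequence $I'$ is independent of $h$. So it meets $\tau(h)$ with probability at most $m^2/b=0.01$.

Now condition instead on $(y,j,z_{-j},I',r)$. This fixes the function $f(W)=\nu_W(h')$ on subsets of $J\setminus(I'\cup\{j\})$. That ground set has size $M\ge n-m-1\ge(300b)^2$, and $B'=B\setminus I'$ is a uniform subset of it of size $b-|I'|$. For every $\tau\subseteq B$ disjoint from $I'$,
$$\mu_\tau(h')=\mathbb E_W[f(W)\mid W\cap B'=\tau].$$
By (F1) and (F2), the overall expectation of $\mathbb E_Wf(W)$ is $q(a)$. Lemma 3.6 controls all such $\tau$ at once, so
$$\mathbb E\,\mu_{\tau(h)}(h')\le q(a)+\tfrac{2}{300}+0.01\le q(a)+0.02 .$$

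With (4), this gives $q(a+2)-q(a)\le0.12$. By Lemma 3.5, the expected error is at least $\frac12\cdot0.99\cdot0.64>0.1$, a contradiction. ∎

## 4 Public Seeds

**Theorem 4.1 (Formal Theorem 1.4).** Let $0<\rho\le1/4$. Suppose $\mathcal A$ uses $m$ samples, has expected excess error $\alpha$, and is $\rho$-pointwise replicable given $\{r\}$. Then there is a $42\rho$-replicable learner with expected excess error $\alpha+43\rho$ that uses $200m\lceil\log_2(1/\rho)\rceil^2$ samples.

We begin with the concentration inequality. Let $\mathcal Z=\mathcal X\times\{\pm1\}$. Draw $z_1,\dots,z_M\sim\mathcal D$ and uniform $u_1,\dots,u_M\in[0,1]$, all independently. With $e_z$ the standard basis of $\ell_2(\mathcal Z)$, form the random vector
$$\xi=(u_1e_{z_1},\dots,u_Me_{z_M})$$
in the Hilbert space $\ell_2(\mathcal Z)^M$.

**Lemma 4.2.** If $\Pr[\xi\in\mathcal E]\ge1/4$, then $\Pr[\mathrm{dist}(\xi,\mathcal E)>t\sqrt2]\le2^{-t}$ for every integer $t\ge0$.

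*Proof.* Let $f$ be a Lipschitz function of $\xi$, and fix all pairs except $(z_i,u_i)$. The value $f_0$ of $f$ at $u_i=0$ does not depend on $z_i$. By Cauchy–Schwarz, $(f-f_0)^2\le u_i\int_0^1(\partial_{u_i}f)^2$. So the variance of $f$ over $(z_i,u_i)$ is at most $\frac12\mathbb E(\partial_{u_i}f)^2$. The Efron–Stein inequality now gives
$$\mathrm{Var}f\le\tfrac12\,\mathbb E\|\nabla_uf\|^2 .$$

Let $a_t=\Pr[\mathrm{dist}(\xi,\mathcal E)>t\sqrt2]$, and let $f$ be $\mathrm{dist}(\xi,\mathcal E)-t\sqrt2$ clipped to $[0,\sqrt2]$. For fixed $z$, this is $1$-Lipschitz in $u$. Its gradient vanishes almost everywhere on the sets where $f=0$ or $f=\sqrt2$. Hence $\mathrm{Var}f\le\frac12(a_t-a_{t+1})$.

On the other hand, $\mathrm{Var}f\ge2\Pr[f=0]\Pr[f=\sqrt2]\ge a_{t+1}/2$. Together these give $a_{t+1}\le a_t/2$. ∎

*Proof of Theorem 4.1.* For a seed $r$ and a distribution $\mathcal P$ on $\mathcal Z$, let $F(x)=\Pr_{S\sim\mathcal P^m}[\mathcal A(S;r)(x)=1]$. Let $c_r(\mathcal P)$ be the hypothesis that equals $1$ exactly where $F\ge1/2$, and put
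$$\eta_r(\mathcal P)=\sup_x\min\{F(x),1-F(x)\}.$$
Given $r$, two runs disagree at $x$ with probability $2F(x)(1-F(x))$, which is at least this minimum. So $\mathbb E_r\eta_r(\mathcal P)\le\rho$ for every $\mathcal P$.

Put $\ell=\lceil\log_2(1/\rho)\rceil$ and $M=200m\ell^2$.

> **Algorithm 2.** On examples $z_1,\dots,z_M$, with seed $(r,u_1,\dots,u_M)$, output $c_r(\mathcal P_\xi)$, where
> $$\mathcal P_\xi=\frac{\sum_iu_i^2\,\delta_{z_i}}{\sum_iu_i^2}.$$

**Different outputs are far apart.** Fix $r$. Call $\xi$ *good* if $\eta_r(\mathcal P_\xi)\le1/4$ and $\|\xi\|^2\ge M/4$. Let $b_r$ be the probability that $\xi$ is not good. By Markov's and Hoeffding's inequalities,
$$\mathbb E_rb_r\le4\rho+e^{-M/72}\le5\rho .$$

Suppose $\xi$ and $\xi'$ are good and their outputs differ at some $x$. The event $\mathcal A(S;r)(x)=1$ then has probability at least $3/4$ under one of $\mathcal P_\xi^m,\mathcal P_{\xi'}^m$ and at most $1/4$ under the other. The standard Hellinger bound for product distributions gives
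$$\frac12\le\sqrt m\,\Big\|\sqrt{\mathcal P_\xi}-\sqrt{\mathcal P_{\xi'}}\Big\|_2\le\sqrt m\,\Big\|\frac{\xi}{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\Big\|\le\frac{2\sqrt m\,\|\xi-\xi'\|}{\|\xi\|}.$$
The middle step is the reverse triangle inequality, applied separately for each $z\in\mathcal Z$. Hence $\|\xi-\xi'\|\ge\frac18\sqrt{M/m}>\ell\sqrt2$.

**Replicability.** Partition the good vectors into cells according to their output. The cells are separated subsets of a separable space, so there are countably many.

Suppose $b_r\le1/4$. Then some cell has probability at least $1/4$. Otherwise some union of cells would have probability in $[1/4,1/2)$. The remaining cells would have probability more than $1/4\ge2^{-\ell}$, contradicting Lemma 4.2. Applying the lemma to the large cell shows that all other cells have total probability at most $2^{-\ell}\le\rho$.

So for every $r$ there is a hypothesis $c_r^*$ from which the output differs with probability at most $4b_r+\rho$. (This is trivial when $b_r>1/4$.) Each run therefore equals $c_r^*$ except with probability $21\rho$, and two runs agree except with probability $42\rho$.

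**Accuracy.** The vector $\xi$ is independent of $r$, and $\mathbb E\,\mathcal P_\xi=\mathcal D$. Hence
$$\begin{aligned}
\mathbb E\,\mathrm{err}_{\mathcal D}(c_r(\mathcal P_\xi))&\le\mathbb E\,\mathrm{err}_{\mathcal D}(c_r^*)+21\rho\\
&=\mathbb E\,\mathrm{err}_{\mathcal P_\xi}(c_r^*)+21\rho\\
&\le\mathbb E\,\mathrm{err}_{\mathcal P_\xi}(c_r(\mathcal P_\xi))+42\rho .
\end{aligned}$$
At every point, a run of $\mathcal A$ on $\mathcal P$ with seed $r$ differs from $c_r(\mathcal P)$ with probability at most $\eta_r(\mathcal P)$. So the last expectation is at most $\mathbb E\,\mathrm{OPT}(\mathcal P_\xi)+\alpha+\rho$. Finally, $\mathbb E\,\mathrm{OPT}(\mathcal P_\xi)\le\mathrm{OPT}(\mathcal D)$, because $\mathrm{OPT}$ is an infimum of linear functions. ∎
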